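# Complexity of Inverting a Stably Convex Quadratic Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dymarsky gave a condition under which the image of a sphere under a quadratic map is convex and stays convex under small perturbations. Membership in such an image is a semidefinite program. We prove that finding a preimage is nevertheless PPAD-complete, that is, as hard as finding a Brouwer fixed point. This holds even with a dimension-independent margin of stability, a target deep inside the image, and inverse polynomial accuracy. On the ball the same problem is solvable in polynomial time up to the radius of stable convexity, and is NP-hard just beyond it. For the classical joint numerical range, in the dimension where the hardness occurs, we construct a smooth inverse that can be computed efficiently.

## 1 Introduction and Main Result

### 1.1 Convexity and the Inverse Problem

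Convexity of the image of a nonlinear map is sought mainly because it promises efficient computation. In Polyak's principle [1] the promise is kept. The image of a small ball around a regular point is convex, and the proof finds preimages by Newton's method.

Consider quadratic maps from $\mathbb R^n$ or $\mathbb C^n$ to $\mathbb R^m$,
$$f_i(x)=x^*A_ix-v_i^*x-x^*v_i, \tag{1.1}$$
with symmetric or hermitian $A_i$. Let $N$ be the real dimension of the domain, $S$ its unit sphere and $B$ its unit ball. Write $c\cdot A=\sum c_iA_i$. A number added to a matrix means that multiple of the identity.

For these maps Dymarsky [2] improved Polyak's radius to the largest radius of stable convexity. His key result is that the *inhomogeneous joint numerical range* $f(S)$ is strongly convex and smooth if $N>m$ and
$$\lim_{\gamma\to0^+}\min_{|c|=1}r_\gamma(c)>1,\qquad r_\gamma(c)=\big|(c\cdot A-\lambda_{\min}(c\cdot A)+\gamma)^{-1}c\cdot v\big|. \tag{1.2}$$
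The proof follows the treatment of the classical range, $v_i=0$, in [5, 6]. It replaces Newton's method by a no-retraction argument, so it shows that $f(x)=y$ has a solution without producing one.

The criterion was used in [3, 4] to find convex parts of the solvability sets of quadratic systems, such as the power flow equations. The algorithms of [4] certify infeasibility and find boundary points. Those of [7], in a more general topological setting, compute optimizers, which also lie on the boundary of the image. Interior points can be inverted efficiently for two hermitian forms [8]. For general $m$, recognizing convexity is NP-hard [9]. To our knowledge, the cost of solving $f(x)=y$ when the image is known to be stably convex has not been determined.

### 1.2 Inversion of Stably Convex Maps

Put $\|f\|=\max_{|c|=1}\max\{\|c\cdot A\|,|c\cdot v|\}$. On $B$ the map $f$ is bounded by $3\|f\|$ and is $4\|f\|$-Lipschitz.

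Let $X$ be $S$ or $B$. We call $f$ *$\delta$-stably convex on $X$* if $f'(X)$ is convex for every map $f'$ of the form (1.1) with $\|f'-f\|\le\delta$. This is a quantitative form of the notion used in [2, 6]. For $N>m\ge3$, condition (1.2) holds exactly when $f$ is $\delta$-stably convex on $S$ for some $\delta>0$ (section 2).

The problem $\mathrm{Inv}(X)$ is the following.

- *Input:* rational $A_i,v_i,y$ and $\delta,\eta\in(0,1)$, in binary. We require $m\ge3$, and also $N>m$ if $X=S$.
- *Promise:* $f$ is $\delta$-stably convex on $X$, and $y\in f(X)$.
- *Output:* a rational $x\in X$ with $|f(x)-y|\le\eta$.

Recall that PPAD is the class of search problems reducible to finding an approximate Brouwer fixed point [10]. Our main result is the following.

**Proposition 1.** $\mathrm{Inv}(S)$ is PPAD-complete, in both the real and the complex case. It remains PPAD-hard when all of the following hold:

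1. $N=m+1$, $\|f\|\le2$, and $\delta=\delta_0$ is an absolute constant.
2. $\eta$ is inverse polynomial in $m$.
3. The distance from $y$ to the boundary of $f(S)$ is at least $1/2$.
4. $f$ is $\delta_0$-stably convex on $B$ as well, and $f(B)=f(S)$.

So the topological argument of [2] cannot be replaced by a polynomial algorithm unless all of PPAD is solvable in polynomial time. The hard maps are small perturbations of one explicit map in each dimension, so their convexity is certified in advance.

The next two results show where the difficulty lies. First, it disappears on the ball, although by item 4 the image may be the same.

**Proposition 2.** (a) $\mathrm{Inv}(B)$ is solvable in polynomial time.

(b) For each rational $\theta\in(0,1)$ there is $\delta>0$ such that the following problem is NP-hard. Given $y$, $\eta$ and a map $f$ that is $\delta$-stably convex on $B$, distinguish $y\in f((1+\theta)B)$ from $\operatorname{dist}(y,f((1+\theta)B))>\eta$.

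Second, in the dimension of Proposition 1 the difficulty requires the linear terms. For $v_i=0$ the role of (1.2) is played by simplicity of the smallest eigenvalue [5, 6].

**Proposition 3.** Let $f:\mathbb R^{m+1}\to\mathbb R^m$, with $m\ge3$ and all $v_i=0$. Suppose the two smallest eigenvalues of $c\cdot A$ differ by at least $\delta>0$ for every unit $c$. Then $f$ maps an open subset of $S$ diffeomorphically onto the interior of $f(S)$. For $y\in f(S)$, a point $x\in S$ with $|f(x)-y|\le\eta$ can be found in time polynomial in the input length, $\|f\|/\delta$ and $\|f\|/\eta$.

We do not settle the homogeneous problem for $n>m+1$.

## 2 Inhomogeneous Joint Numerical Range

### 2.1 Stable Convexity and the Gap

We use the optimality conditions of the trust region problem [14]. A point $x_*\in X$ minimizes $q(x)=x^*Mx-2\operatorname{Re}b^*x$ on $X$ if and only if there is a multiplier $\lambda$ with
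$$H=M-\lambda\succeq0,\qquad Hx_*=b. \tag{2.1}$$
For $X=B$ one also requires $\lambda\le0$ and $\lambda(1-|x_*|^2)=0$. For every $x$ and every hermitian $Y$, expansion gives
$$\operatorname{Tr}MY-2\operatorname{Re}b^*x-q(x_*)=\operatorname{Tr}H(Y-xx^*)+(x-x_*)^*H(x-x_*)+\lambda(\operatorname{Tr}Y-|x_*|^2). \tag{2.2}$$

Put $\hat f_i(x,Y)=\operatorname{Tr}A_iY-2\operatorname{Re}v_i^*x$. By (2.2), the image under $\hat f$ of the set $\{Y\succeq xx^*,\ \operatorname{Tr}Y=1\}$ has the same support function as $f(S)$, so it equals $\operatorname{Conv}f(S)$. The same holds for $B$ with $\operatorname{Tr}Y\le1$. Thus membership in a convex image is a semidefinite program.

We say that $f$ has *gap $\gamma$ on $X$* if $H\succeq\gamma$ in (2.1) for every $q=c\cdot f$ with $|c|=1$, and for every minimizer and multiplier. The next lemma makes the perturbation argument of [2, Corollary 2] quantitative.

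**Lemma 1.** If $m\ge3$ and $f$ is $\delta$-stably convex on $X$, then $f$ has gap $\delta$ on $X$.

**Proof of Lemma 1.** Suppose that for some unit $c$ the matrix $H$ in (2.1) has smallest eigenvalue $\gamma<\delta$, with unit eigenvector $u$. For small $\theta>0$ put
$$H'=H-\gamma uu^*+\theta(1-uu^*),\qquad x'=(1-\theta)(1-uu^*)x_*.$$
Then $H'\succeq0$, its kernel is spanned by $u$, and $|x'|<1$.

Change $f$ only in the direction $c$, so that $c\cdot A'=H'+\lambda-\theta$ and $c\cdot v'=H'x'$. This change has norm at most $\gamma+O(\theta)<\delta$. Up to a constant,
$$c\cdot f'(x)=(x-x')^*H'(x-x')+(\lambda-\theta)|x|^2 .$$
Its minimizers on $X$ are therefore the points $x'+\zeta u$ with $|\zeta|^2=1-|x'|^2$. On this set
$$f'_i=\text{const}+2\operatorname{Re}(\bar\zeta\kappa_i),\qquad \kappa_i=u^*(A'_ix'-v'_i),\qquad c\cdot\kappa=0 .$$

Adding $\nu_iu$ to $v'_i$, with $c\cdot\nu=0$, preserves $c\cdot f'$ and replaces $\kappa$ by $\kappa-\nu$. An arbitrarily small $\nu$ makes $\kappa\ne0$ in the real case. In the complex case it makes $\operatorname{Re}\kappa$ and $\operatorname{Im}\kappa$ linearly independent, since $m\ge3$. A supporting hyperplane then meets $f'(X)$ in exactly two points, or in a nondegenerate ellipse. Neither set is convex, a contradiction. ∎

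If $f$ has gap $\delta$ on $S$, then $r_\gamma(c)>1$ for all unit $c$ and all $0<\gamma<\delta$, so (1.2) holds. Conversely, $r_\gamma$ increases as $\gamma$ decreases, so (1.2) implies the hypothesis of the next lemma.

**Lemma 2.** Suppose $0<\gamma\le1$ and $r_\gamma(c)\ge1+\gamma$ for all unit $c$. Then every $f'$ with $\|f'-f\|\le\gamma^2/3$ has gap $2\gamma/3$ on both $S$ and $B$. Its multipliers are smaller than $\lambda_{\min}(c\cdot A)-\gamma$.

**Proof of Lemma 2.** Put $\lambda_0=\lambda_{\min}(c\cdot A)-\gamma$, $H_0=c\cdot A-\lambda_0$ and $H_0'=c\cdot A'-\lambda_0\succeq2\gamma/3$. Let $x=H_0^{-1}c\cdot v$ and $x'=H_0'^{-1}c\cdot v'$. Then
$$H_0(x-x')=c\cdot v-c\cdot v'+(H_0'-H_0)x'.$$
If $|x'|\le1$, this gives $|x-x'|\le2\gamma/3$, contrary to $|x|\ge1+\gamma$. Hence $|x'|>1$.

Let $x_*$ minimize $c\cdot f'$ on $X$, with multiplier $\lambda$. If $\lambda\ge\lambda_0$, then $x'=H_0'^{-1}(c\cdot A'-\lambda)x_*$ has norm at most 1. So $\lambda<\lambda_0$, and $c\cdot A'-\lambda\succeq H_0'$. ∎

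### 2.2 Reduction to a Fixed Point

**Proof of Proposition 1.** We prove membership in PPAD here and hardness in section 2.3. By Lemma 1 the map has gap $\delta$ on $S$. Fix a rational $K\ge\max\{1,\|f\|\}$ computed from the input.

*The minimizers form a Lipschitz sphere.* For unit $c$, the minimizer $\mathrm x(c)$ of $c\cdot f$ on $S$ is unique by (2.2). Adding the inequalities that (2.2) gives for $c$ and $c'$, we obtain
$$2\delta|\mathrm x(c)-\mathrm x(c')|^2\le(c-c')\cdot\big(f(\mathrm x(c'))-f(\mathrm x(c))\big).$$
So $\mathrm x$ is $2K/\delta$-Lipschitz.

It is also computable to any accuracy in polynomial time. A number $\lambda$ lies below the multiplier exactly when $c\cdot A-\lambda\succ0$ and $|(c\cdot A-\lambda)^{-1}c\cdot v|<1$, so the multiplier is found by bisection. An error $\epsilon$ from below changes $\mathrm x(c)$ by at most $\epsilon/\delta$.

*An explicit contraction of this sphere.* Since $N>m$, linear algebra gives $e\in S$ with $\operatorname{Re}v_i^*e=0$ for all $i$. For $c\in\mathbb R^m\setminus\{0\}$ put $\hat c=c/|c|$, $s=\min\{1,2|c|\}$, and
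$$w(c)=s\,\mathrm x(\hat c)+(1-s)e,\qquad w(0)=e .$$
Clearly $|w|\ge1-2s$. By (2.1), $\operatorname{Re}(\hat c\cdot v)^*w=s\,\mathrm x^*H\mathrm x\ge s\delta$. Together these give $|w|\ge\delta/3K$.

Therefore $\xi=w/|w|$ is a map $\mathbb R^m\to S$ with Lipschitz constant $O(K^2/\delta^2)$. It equals $\mathrm x(\hat c)$ when $|c|\ge1/2$.

*Fixed points give preimages.* Let $y\in\operatorname{Conv}f(S)$ and let $\Pi$ be the projection onto $[-1,1]^m$. On this cube define
$$\Phi(c)=\Pi(c+p(c)),\qquad p(c)=f(\xi(c))-y .$$
Suppose $\|\Phi(c)-c\|_\infty\le\kappa\le1/2$, and let $I$ be the set of indices with $|p_i|>\kappa$. For $i\in I$ the projection is active, so $c_ip_i\ge|p_i|/2$.

If $I$ is nonempty, then $|c|\ge1/2$. Thus $\xi(c)$ minimizes $c\cdot f$, and $c\cdot p\le0$. This gives $\sum_{i\in I}|p_i|\le2m\kappa$. In every case
$$|f(\xi(c))-y|\le3m\kappa. \tag{2.3}$$

With $\kappa=0$, Brouwer's theorem shows that a positive gap and $N>m$ imply convexity of $f(S)$.

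Finding a $\kappa$-fixed point of a self-map of the cube is in PPAD, provided the map is computable to any accuracy in polynomial time and its Lipschitz constant has polynomial bit length [10, 11]. Take $\kappa=\eta/6m$ and round $\xi(c)$ to a nearby rational point of $S$ by stereographic projection. By (2.3), $\mathrm{Inv}(S)$ is in PPAD.

### 2.3 Hardness

We construct a stably convex map that has a fiber consisting of only two points, both highly degenerate. A small perturbation then places a hard system of equations at each of them.

*The base map.* Let $t_\pm=(3\pm4i)/5$. For $x=(t,z,w)\in\mathbb C\times\mathbb C^k\times\mathbb C^k$ put
$$g(x)=\Big(|t|^2-\tfrac{12}5\operatorname{Re}t,\ \ 2(1-t_+\bar t)\,z,\ \ 2(1-t_-\bar t)\,w\Big)\in\mathbb R\times\mathbb C^k\times\mathbb C^k. \tag{2.4}$$
This map has the form (1.1), with $m=4k+1$ and $N=m+1$.

Let $y^0=(-\frac{11}{25},0,0)$. The first coordinate of $g-y^0$ is $|t-\frac65|^2-1$. On $S$, the only solutions of $g=y^0$ are $(t_\pm,0,0)$.

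**Lemma 3.** There is a rational $\gamma_0\in(0,1/8]$, independent of $k$, such that $g$ satisfies $r_{\gamma_0}(c)\ge1+\gamma_0$ for all unit $c$.

**Proof of Lemma 3.** Write $c=(c_0,a,b)$ and $\rho^2=|a|^2+|b|^2$. Then
$$(c\cdot A)x=(c_0t-t_+a^*z-t_-b^*w,\ -\bar t_+ta,\ -\bar t_-tb),\qquad c\cdot v=(\tfrac65c_0,-a,-b).$$
The smallest eigenvalue is $-\mu_*$, where $\mu_*=(\sqrt{c_0^2+4\rho^2}-c_0)/2\ge0$. It satisfies $\mu_*(\mu_*+c_0)=\rho^2$.

For $\mu>0$, the system $(c\cdot A+\mu)x=c\cdot v$ is equivalent to
$$\mu z=-(1-\bar t_+t)a,\qquad \mu w=-(1-\bar t_-t)b,$$
$$\Big(c_0+\mu-\frac{\rho^2}\mu\Big)t=\frac65c_0-\frac{|a|^2t_++|b|^2t_-}{\mu}. \tag{2.5}$$

We claim that every solution with $\mu=\mu_*$ has $|x|>9/8$. If $\rho=0$ and $c_0=1$, the system forces $t=6/5$. If $\rho=0$ and $c_0=-1$, it has no solution.

If $\rho>0$, then $\mu_*>0$ and the left side of (2.5) vanishes. The imaginary part of the right side gives $|a|=|b|$. Its real part gives $c_0\mu_*=\rho^2/2$, and hence $\mu_*^2=\rho^2/2$. Therefore
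$$|z|^2+|w|^2=|t-t_+|^2+|t-t_-|^2\ge\tfrac12|t_+-t_-|^2=\tfrac{32}{25}>\big(\tfrac98\big)^2 .$$
This proves the claim.

As $\gamma\downarrow0$, the number $r_\gamma(c)$ increases to the least norm of a solution with $\mu=\mu_*$, or to infinity if there is none. By (2.5), $r_\gamma$ is a continuous function of $(c_0,|a|,|b|)$ that does not depend on $k$. The open sets $\{r_\gamma>9/8\}$ grow as $\gamma$ decreases and cover the compact set of these triples. One of them is therefore the whole set. ∎

Put $\delta_0=\gamma_0^2/6$. By Lemma 2 and section 2.2, every $f$ with $\|f-g\|\le\delta_0$ is $\delta_0$-stably convex on $S$. By section 3.1, which shows that a positive gap on $B$ implies convexity of the image, the same holds on $B$.

The multipliers of such an $f$ are negative by Lemma 2. So the minimizers on $B$ lie on $S$, and $f(B)=f(S)$.

Regarding $\mathbb C^n$ as $\mathbb R^{2n}$ changes neither $\|\cdot\|$ nor $r_\gamma$. These conclusions therefore also hold in the real case, for all real perturbations.

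*The hard system.* An instance of Pure-Circuit consists of $\nu$ nodes and a set of gates, each node being the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if at least one input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [12, Theorem 2.1].

The next lemma is close to the hardness of quadratic variational inequalities on a ball [13], where Pure-Circuit and a skew-symmetric cancellation are also used. We need a hermitian version and prove it directly.

**Lemma 4.** Let $k=4\nu$ and $R=3k^2$. From an instance of Pure-Circuit one can compute in polynomial time a map $P:\mathbb C^k\to\mathbb C^k$ with integer coefficients and the following properties.

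(a) $P=P(0)+P_1+P_2$, with $P_1$ real-linear and $P_2$ sesquilinear. Moreover $|P(0)|\le R-1$, $|P_1(Z)|\le R|Z|$ and $|P_2(Z)|\le|Z|^2$.

(b) $\operatorname{Re}Z^*P(Z)\le-|Z|^2+(R-1)|Z|$.

(c) Any rational $Z$ with $|Z|\le R$ and $|P(Z)|\le1/(30R)$ yields a solution of the instance in polynomial time.

**Proof of Lemma 4.** Give each node $l$ two real variables $u_l,u_l'$ and an affine function $\sigma_l$. For a NOR gate with inputs $i,j$ and output $l$, put $\sigma_l=-3(u_i+u_j+1)$. For a PURIFY gate with input $i$, give the two outputs the functions $3(2u_i+1)$ and $3(2u_i-1)$. Suppose that
$$|u_l'^3-\sigma_l|\le\tfrac1{10},\qquad|u_l^3-u_l'|\le\tfrac1{10}\qquad\text{for all }l. \tag{2.6}$$

Let $M=\max|u_l|$. Then $(M^3-\frac1{10})^3\le6M+\frac{31}{10}$. If $M\ge3/2$, the left side is at least $8M^3$, which is impossible. So $M<3/2$.

Also, $\sigma_l\ge3/2$ implies $u_l'>1.1$ and hence $u_l>1$. Likewise $\sigma_l\le-3/2$ implies $u_l<-1$.

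Assign $1$ to node $l$ if $u_l\ge1$, assign $0$ if $u_l\le-1$, and assign $\bot$ otherwise. At a NOR gate, two inputs $0$ give $\sigma_l\ge3$, while an input $1$ gives $\sigma_l<-3/2$ because $M<3/2$. At a PURIFY gate, an input $1$ makes both functions at least $3$, and an input $0$ makes both at most $-3$. For any input, one of the two has absolute value at least $3$. So (2.6) yields a solution.

Collect the $d=2\nu$ variables in one vector $u$ and write (2.6) as $|u_j^3-(Lu+\beta)_j|\le\frac1{10}$. Here $\|L\|\le6\sqrt d$ and $|\beta|\le3\sqrt d$. Put $\Lambda=7d$. For $Z=(u,p)\in\mathbb C^d\times\mathbb C^d$ let $P=(U,V)$, where
$$U_j=(L\operatorname{Re}u+\beta)_j-\Lambda u_j-\bar p_ju_j,\qquad V_j=|u_j|^2-\Lambda-p_j .$$
Property (a) is immediate. In $\operatorname{Re}Z^*P(Z)$ the cubic terms cancel, and $\Lambda\ge\|L\|+1$. This gives (b).

For (c), eliminate $p$:
$$|u_j|^2u_j-(L\operatorname{Re}u+\beta)_j=\bar V_ju_j-U_j=:e_j,\qquad|e_j|\le\frac{R+1}{30R}\le\frac1{15}.$$
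Write $u_j=\alpha+i\alpha'$. The imaginary part gives $|\alpha'||u_j|^2\le|e_j|$, so $|\alpha|\alpha'^2\le|e_j|/2$. The real part then gives $|\alpha^3-(L\operatorname{Re}u+\beta)_j|\le\frac32|e_j|\le\frac1{10}$. Thus $\operatorname{Re}u$ satisfies (2.6). ∎

*The instance.* Put $h=\delta_0/(330R^4)$ and $\eta=h^6$. Define
$$f(x)=g(x)-h^5\big(0,\ P(z/h^2)-P(0),\ P(w/h^2)-P(0)\big),$$
$$y=y^0+h^5\big(0,P(0),P(0)\big).$$
By Lemma 4(a), $f$ has the form (1.1), $\|f-g\|\le h\le\delta_0$ and $|y-y^0|\le h$. Since $\|g\|\le\sqrt2$, items 1, 2 and 4 of Proposition 1 hold.

*The target is deep inside the image.* Let $c=(c_0,a,b)$ be a unit vector. At $t=1/5$ the first coordinate of $g-y^0$ vanishes, and $|1-t_\pm/5|\ge4/5$. A suitable $(z,w)$ of squared norm $24/25$ then gives $c\cdot(g-y^0)\le-\rho$. One of the points $(\pm1,0,0)$ gives $c\cdot(g-y^0)\le-\frac{24}{25}|c_0|$.

Since $\rho^2+c_0^2=1$, we get $\min_Sc\cdot(g-y^0)\le-2/3$. Hence
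$$\min_Sc\cdot(f-y)\le-\tfrac23+4h<-\tfrac12 .$$
The convex set $f(S)$ therefore contains the ball of radius $1/2$ about $y$. This proves the promise and item 3.

*Every approximate preimage solves the circuit.* Let $x\in S$ satisfy $|f(x)-y|\le h^6$. Put
$$Z_+=z/h^2,\qquad Z_-=w/h^2,\qquad\ell_\pm=2(1-t_\pm\bar t)/h^3 .$$
The equations become
$$\big||t-\tfrac65|^2-1\big|\le h^6,\qquad|\ell_\pm Z_\pm-P(Z_\pm)|\le h. \tag{2.7}$$

Since $|t|\le1$, we have $\operatorname{Re}\ell_\pm\ge0$. By Lemma 4(b),
$$0\le\operatorname{Re}\ell_\pm\,|Z_\pm|^2\le-|Z_\pm|^2+R|Z_\pm|,$$
so $|Z_\pm|\le R$.

Now we use $|x|=1$. With $\omega=h^4R^2$, it gives $0\le1-|t|^2\le2\omega$. The first inequality in (2.7) then gives $|\operatorname{Re}t-\frac35|\le\omega$. It follows that $|(\operatorname{Im}t)^2-\frac{16}{25}|\le3.6\,\omega$, and so $\big||\operatorname{Im}t|-\frac45\big|\le4.5\,\omega$.

Thus $|t-t_\pm|\le5\omega$ for one choice of sign. For that sign,
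$$|\ell_\pm|=\frac{2|t-t_\pm|}{h^3}\le10hR^2,\qquad|P(Z_\pm)|\le10hR^3+h\le\frac1{30R}.$$
Lemma 4(c) now gives a solution of Pure-Circuit. This completes the proof of Proposition 1. ∎

*Comment.* For the hard maps, consider maximizing $|x|^2$ subject to $x\in B$ and $f(x)=y$. The semidefinite relaxation of this problem is exact for every $y$. Indeed, both problems are feasible precisely on $f(S)$, and both then have value 1. Yet finding an approximate maximizer is PPAD-hard, since normalizing it solves $\mathrm{Inv}(S)$.

## 3 Inverse Problem on a Ball

### 3.1 Inside the Radius of Stable Convexity

**Proof of Proposition 2(a).** By Lemma 1, $f$ has gap $\delta$ on $B$. We use only this and $y\in\operatorname{Conv}f(B)$, and we apply the usual trace minimization. Take $K$ as in section 2.2, and put $\theta=\eta/3$ and $\zeta=\delta\theta^2/2K^2$.

On the set $\mathcal K=\{(x,Y):Y\succeq xx^*,\ \operatorname{Tr}Y\le1\}$ consider the convex function
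$$\Psi=\theta\operatorname{Tr}Y+|\hat f(x,Y)-y| .$$
Its minimum is at most $\theta$. The set $\mathcal K$ is bounded and contains an explicit ball. So the ellipsoid method [15] finds, in polynomial time, a rational $(x,Y)\in\mathcal K$ that is optimal up to $\zeta$.

By the minimax theorem there is $c$ with $|c|\le1$ such that $\Psi_c=\theta\operatorname{Tr}Y+c\cdot(\hat f-y)$ has the same minimum as $\Psi$. Since $\Psi_c\le\Psi$, our point is also $\zeta$-optimal for $\Psi_c$.

Let $x_*$, $\lambda$ and $H=c\cdot A+\theta-\lambda$ be as in (2.1) for the function $c\cdot f+\theta|x|^2$ on $B$. All three terms on the right of (2.2) are nonnegative on $\mathcal K$. Hence $\operatorname{Tr}H(Y-xx^*)\le\zeta$.

We claim that $H\succeq\delta\theta/2K$. If $|c|\le\theta/2K$, then $H\succeq\theta/2$. Otherwise let $x_0,\lambda_0,H_0$ be as in (2.1) for $c\cdot f$ on $B$, so that $H_0\succeq\delta|c|$. If $\lambda_0<\lambda-\theta$, then $\lambda_0<0$ and so $|x_0|=1$. But in that case $x_0=H_0^{-1}Hx_*$ has norm less than 1. Hence $\lambda_0\ge\lambda-\theta$, so $H\succeq H_0$ and the claim follows.

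Consequently
$$|f(x)-y|\le K\operatorname{Tr}(Y-xx^*)+\theta+\zeta\le2\theta+\zeta\le\eta .$$
Also $|x|^2\le\operatorname{Tr}Y\le1$. ∎

Letting $\eta\to0$ shows that a positive gap on $B$ implies convexity of $f(B)$, as was used in section 2.3.

### 3.2 Beyond the Radius of Stable Convexity

**Proof of Proposition 2(b).** Let $r=1+\theta/2$. For a scalar $t$ and a $k$-vector $z$, real or complex, put
$$g(t,z)=\big(|t|^2-2r\operatorname{Re}t,\ 2(r-\bar t)z\big).$$
For this map $c\cdot v=(c\cdot A)x_0$, where $x_0=(r,0)$.

Let $c=(c_0,a)$ be a unit vector and put $\mu=-\lambda_{\min}(c\cdot A)\ge0$. Suppose $(c\cdot A+\mu)x=c\cdot v$, that is, $(c\cdot A+\mu)(x-x_0)=-\mu x_0$.

If $\mu>0$, the kernel of $c\cdot A+\mu$ is orthogonal to $x_0$. This is impossible, because the form equals $\mu|z|^2$ on vectors $(0,z)$. So $\mu=0$, which forces $a=0$, $c_0=1$ and $t=r>1$.

The compactness argument of Lemma 3, followed by Lemma 2 and section 3.1, now gives $\delta>0$ depending only on $\theta$. Every map within $\delta$ of $g$ is $\delta$-stably convex on $B$.

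Take an instance of Subset Sum with integer weights $s_1,\dots,s_{k-1}$ and target $T$. Put
$$Q(Z)=\Big(|Z_1|^2-Z_1,\ \dots,\ |Z_{k-1}|^2-Z_{k-1},\ \sum s_jZ_j-T\Big).$$
Let $\beta=\theta/2k$, and define $f$ and $y$ by
$$f-y=\big(|t-r|^2,\ 2(r-\bar t)z-\alpha Q(z/\beta)\big),\qquad f(0)=0 .$$
Choose $\alpha>0$, of polynomial bit length, so small that $\|f-g\|\le\delta$.

A solution of Subset Sum gives an exact preimage of $y$ in $(1+\theta)B$. Conversely, a point of this ball with $|f(x)-y|\le\eta$ has $|Q(z/\beta)|\le\epsilon$, where $\epsilon=(\eta+4\sqrt\eta)/\alpha$. Each $z_j/\beta$ with $j<k$ is then within $2\epsilon$ of $0$ or $1$. Choose $\eta$ so that $\epsilon(1+2\sum|s_j|)<1$. Rounding then solves Subset Sum. ∎

## 4 Homogeneous Joint Numerical Range

**Proof of Proposition 3.** Here $n=m+1$, so $S$ has dimension $m$. Rescale so that $\|f\|\le1$, and assume $\eta\le1$. Let $\lambda_1(c)\le\dots\le\lambda_n(c)$ be the eigenvalues of $c\cdot A$, and let $W=\operatorname{Conv}f(S)$. Define the depth of a point by
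$$D(y)=\min_{|c|=1}\big(c\cdot y-\lambda_1(c)\big).$$
This concave function equals the distance to $\partial W$ on $W$.

Since $S^{m-1}$ is simply connected, there is a smooth unit eigenvector $u(c)$ for $\lambda_1(c)$. The vector $u(-c)$ belongs to $\lambda_n(c)$, so it is orthogonal to $u(c)$. Let $\Sigma=u(S^{m-1})$.

*The minimizers bound a region.* The following is the homogeneous form of [2, Lemma 1]:
$$\text{if }u(c)\text{ is an eigenvector of }c'\cdot A,\text{ then }c'\text{ is collinear with }c. \tag{4.1}$$
Suppose not. The matrices $H=c\cdot A-\lambda_1(c)$ and $H'=c'\cdot A-\lambda'$ both annihilate $u(c)$ for a suitable $\lambda'$, and $H'\ne0$. Some $H+\tau H'$ is then positive semidefinite with a kernel of dimension at least two. This contradicts the hypothesis for $c+\tau c'$.

By (4.1), $u$ is injective and $\Sigma\cap(-\Sigma)=\emptyset$. For nonzero $\dot c\perp c$, differentiation gives
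$$H\dot u=-(\dot c\cdot A-\dot\lambda_1)u\ne0,\qquad \dot c\cdot\tfrac d{d\tau}f(u)=-2\dot u^TH\dot u<0 .$$
Thus $\Sigma$ is a smooth embedded hypersurface of $S$, and $f$ restricted to $\Sigma$ is an immersion.

By the Jordan–Brouwer theorem, $S\setminus\Sigma$ has two components. Let $\Omega$ be the one not containing $-\Sigma$. The connected set $-\overline\Omega$ misses $\Sigma$ and contains $-\Sigma$, so $\Omega\cap(-\Omega)=\emptyset$. A point $x\notin\pm\Sigma$ lies in $\pm\Omega$ exactly when $\Sigma$ separates $x$ from $-x$.

*There are no critical points in $\Omega$.* The critical points of $f|_S$ are the eigenvectors of the matrices $c\cdot A$ with $|c|=1$. Suppose $x\in\Omega$ is an eigenvector for $\lambda_j(c)$.

Then $1<j<n$, and by (4.1) the eigenspace misses $\Sigma$. The eigenspace is one-dimensional, since otherwise it would contain a path in $S$ from $x$ to $-x$.

Hence the set of $c$ for which $\lambda_j(c)$ has an eigenvector in $\Omega$ is open. It is also closed, because by (4.1) a limit of such eigenvectors cannot lie on $\Sigma$. We obtain a continuous eigenvector $x(c)\in\Omega$ on all of $S^{m-1}$.

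Both $x(c)$ and $x(-c)$ are orthogonal to $u(\pm c)$, and their sum is nonzero because $\Omega\cap(-\Omega)=\emptyset$. So the three fields
$$u(c)+u(-c),\qquad x(c)+x(-c),\qquad u(c)-u(-c)$$
are nonzero and mutually orthogonal. The first two are even in $c$ and the third is odd.

We conclude with a vector bundle obstruction, in the spirit of [16]. The fields split the trivial bundle of rank $m+1$ over $\mathbb{RP}^{m-1}$ into two trivial lines, the tautological line, and a bundle $E$ of rank $m-2$. The total Stiefel–Whitney class of $E$ is
$$(1+a)^{-1}=1+a+\dots+a^{m-1},$$
where $a$ generates $H^1(\mathbb{RP}^{m-1};\mathbb Z_2)$. This class is nonzero in degree $m-1$, which exceeds the rank of $E$. This is a contradiction.

Thus $f$ is a local diffeomorphism on $\Omega$. Since $f(\Sigma)\subset\partial W$, the map $f:\Omega\to\operatorname{int}W$ is proper, hence a covering. As $\operatorname{int}W$ is convex, it is a diffeomorphism. In particular $f(S)=W$.

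*The inverse is well conditioned.* For $x\in\Omega$ and unit $c$, put $p=(1-xx^T)(c\cdot A)x$. We claim that
$$|p|\ge\min\{\delta/2,\ D(f(x))\}. \tag{4.2}$$
Suppose not, and deform $A_i$ to $A_i-\tau c_i(px^T+xp^T)$ for $0\le\tau\le1$. Every eigenvalue moves by at most $|p|$, and $f(x)$ does not change. So the smallest eigenvalues stay simple, and the deformed sphere $\Sigma$ never meets $\pm x$. It therefore continues to separate $x$ from $-x$. At $\tau=1$, however, $x$ is an eigenvector, which contradicts the previous step.

*A starting point.* Fix $c=(1,0,\dots,0)$ and $u=u(c)$. Since $A_1u$ is collinear with $u$, there is $e\in S$ orthogonal to $u,A_1u,\dots,A_mu$.

For unit $c'\perp c$ we have $|(1-uu^T)(c'\cdot A)u|\ge\delta/2$. Otherwise the same deformation, in the direction $c'$, would violate (4.1). Thus $\pm e$ is determined by a well-conditioned linear system, and both $u$ and $e$ can be computed efficiently.

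Put $x_s=u\cos s+e\sin s$. Then $f(x_s)=f(u)\cos^2s+f(e)\sin^2s$. For all $x\in S$ and unit $c'$,
$$c'\cdot f(x)-\lambda_1(c')\ge\delta\big(1-(x^Tu(c'))^2\big).$$
Apply this to the orthonormal vectors $u$ and $e$. The result is $D(f(x_s))\ge\delta\min\{\cos^2s,\sin^2s\}$, so $x_s$ avoids $\Sigma$ for $0<|s|<\pi/2$.

The differential of $f$ at $u$ annihilates $e$ and is injective on $T_u\Sigma$. Hence the curve $x_s$ crosses $\Sigma$ transversally at $s=0$. One of the points $x_{\pm\pi/4}$ therefore lies in $\Omega$. They have the same image $y_*$, and $D(y_*)\ge\delta/2$.

*Continuation.* Put $y_1=(1-\eta/4)y+(\eta/4)y_*$, so that $|y_1-y|\le\eta/2$. By concavity, $D\ge\eta\delta/8$ on the segment $[y_*,y_1]$. By (4.2), along the lift of this segment to $\Omega$, the singular values of the differential of $f|_S$ are at least $\sigma=\eta\delta/4$.

So the square system $(f(x),|x|^2)$ has an inverse Jacobian of norm $O(1/\sigma)$ along the lift, and its Jacobian is $O(1)$-Lipschitz. Newton's method converges quadratically from a distance of order $\sigma$, and the lift moves with speed $O(1/\sigma)$. Hence Newton continuation follows the lift in $O(\sigma^{-2})$ steps, with polynomially many bits of precision.

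Run this many steps from each of $x_{\pm\pi/4}$, round the results to rational points of $S$, and return one with $|f(x)-y|\le\eta$. The run that starts in $\Omega$ succeeds. ∎
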